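\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\pb}{\bar{\boldsymbol{p}}}
\newcommand{\ph}{\hat{\boldsymbol{p}}}
\newcommand{\pt}{\tilde{\boldsymbol{p}}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\bar{\mathcal{E}}}

\title{\LARGE \bf A Short Convergence Proof for Moving Target Enclosing\\
via Relative Localization}
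\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Liu, Liu, Hu and Zhang that their formation of unmanned aerial vehicles (UAVs), guided by recursive least squares localization and saturated consensus feedback, centers itself on a moving target exponentially fast. As in their analysis, the motion is planar, the measurements are exact, the target velocity is known, the target is reachable in the sensing graph, the feedback gain is below the sampling rate, and the reference is eventually a regular polygon that turns by a fixed angle in $(0,\pi)$ per step. Two telescoping sums show that the feedback corrections of each UAV have finite total length, whether or not the estimator is excited. The corrections therefore tend to zero. In consequence the true motion inherits the excitation of the reference, the saturation switches off, and only a stable linear recursion is left. The proof does not need the original inequality between the sampling time and the saturation level, or a complete graph, and it yields an explicit rate.
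\end{abstract}

\section{INTRODUCTION}

A team of UAVs without external positioning can recover relative positions from ranges and odometry, provided that the relative motion is persistently exciting. When the estimates are fed back to a formation controller, the analysis has to break a circle: good estimates require exciting motion, and the motion depends on the estimates.

Liu, Liu, Hu and Zhang \cite{liu2023} treated this problem for the enclosing of a moving target. They combined the recursive least squares estimator of Nguyen \emph{et al.} \cite{nguyen2020} with a rotating reference and a saturated consensus law. Their main result \cite[Theorem~2]{liu2023} is that the formation center converges exponentially to the target. Its proof has three stages. First, a singular value estimate shows that sufficiently weak feedback cannot cancel the excitation of the reference; this requires an inequality that we call the sampling condition. Second, convergence of the estimator is referred to \cite[Theorem~IV.1]{nguyen2020}. Third, the saturated loop is compared with a product of time-varying matrices. The state is shown to be bounded, the UAVs are sorted by their graph distance to the target, and a two-step contraction is derived for each class.

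Later work on related models keeps this approach to excitation. The double-integrator extension \cite{liu2024} refers to the argument of \cite{liu2023}, and the surface vehicle design \cite{liu2026} keeps the feedback small relative to the reference motion. For a single UAV docking at a fixed landmark with a gradient estimator, \cite{nguyen2018} uses LaSalle's principle instead and obtains asymptotic convergence. We know of no other proof of the theorem of \cite{liu2023}.

Here the circle is broken at a different point. Before anything is known about excitation, we bound the total length of the feedback corrections. This one bound settles both the excitation and the saturation. The contributions are threefold:
\begin{enumerate}
\item The corrections are shown to be summable for every reference motion and every saturation level (Lemma~\ref{lem:length}). The proof is a triangle inequality summed over time.
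\item Under Assumptions~\ref{as:graph}--\ref{as:ref}, which follow from the hypotheses of \cite{liu2023}, exponential localization and tracking are deduced in a few lines each (Theorems~\ref{th:loc} and~\ref{th:track}). The proofs use no sampling condition, imported estimator theorem, preliminary state bound, partition of the graph, or product of time-varying matrices.
\item The auxiliary claim of \cite[Theorem~1]{liu2023}, that excitation begins as soon as the reference is balanced, is proved when the sampling condition holds edge by edge. It can fail under the condition as printed (Section~\ref{sec:disc}). Our convergence proof does not use it.
\end{enumerate}

Several ingredients are borrowed. The least squares identities \eqref{eq:info} and \eqref{eq:closed} are standard; see \cite[Eqs.~(8), (14)]{goel2020}. It is classical that a monotone covariance makes a least squares estimate converge without excitation \cite{ioannou1996}, and that an adaptive loop can inherit excitation from its reference \cite{johnstone1982}. Charging each move to a decrease of the local residual is the accounting used for the push algorithm of Andersen, Chung and Lang \cite{andersen2006}. What we add is their combination into a length bound for the saturated closed loop. These references are given for credit, and the proofs below rely only on elementary matrix algebra.

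\textbf{Notations:} We write $k^+\triangleq k+1$ and $\Delta f(k)\triangleq f(k^+)-f(k)$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $\sigma_{\min}$ and $\sigma_{\max}$ for extreme singular values, and $\preceq$ for the semidefinite order. Inequalities between vectors are entrywise. Constants in $O(\cdot)$ may depend on the parameters and the initial data, but not on $k$.

\section{Preliminaries}\label{sec:prel}

Sections~\ref{sec:prel}--\ref{sec:alg} recall the model and the algorithm of \cite{liu2023}, keeping only the hypotheses that will be used.

\subsection{Interaction Topology}

The UAVs are indexed by $\cV=\{1,\dots,n\}$ with $n\ge2$, the target has index $0$, and $\bar{\cV}=\cV\cup\{0\}$. UAV $i$ gives weight $\bar a_{ij}\ge0$ to $j\in\bar{\cV}$, with $\bar a_{ii}=0$. The edge set $\cE$ consists of the pairs $(i,j)$ with $\bar a_{ij}>0$.

\begin{assumption}\label{as:graph}
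For each $i\in\cV$ we have $\sum_{j\in\bar{\cV}}\bar a_{ij}=1$, and some path in $\cE$ leads from $i$ to $0$.
\end{assumption}

In \cite{liu2023} the UAVs must also form a complete graph. Let $A\triangleq[\bar a_{ij}]_{i,j\in\cV}$, and let $\mu$ be its spectral radius. The $i$th row sum of $A^n$ is the probability that a walk from $i$ with transition probabilities $\bar a_{ij}$ avoids $0$ for $n$ steps. By Assumption~\ref{as:graph} this is less than $1$. Hence
\begin{equation}\label{eq:A}
\mu<1,\qquad (\bI-A)^{-1}=\sum_{t\ge0}A^t\ \text{ is nonnegative.}
\end{equation}

\subsection{System Dynamics and Measurements}

With sampling time $T>0$, the positions $\bp_i\in\mathbb{R}^2$ obey
\begin{equation}\label{eq:dyn}
\bp_i(k^+)=\bp_i(k)+T\bu_i(k),\qquad i\in\bar{\cV}.
\end{equation}
Put $\bp_{ij}\triangleq\bp_i-\bp_j$. On each edge, the distance $d_{ij}\triangleq\|\bp_{ij}\|$ and the relative displacement $\bv_{ij}\triangleq\Delta\bp_{ij}$ are measured exactly. Expanding $\|\bp_{ij}+\bv_{ij}\|^2$ gives
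\begin{equation}\label{eq:zeta}
\begin{aligned}
\zeta_{ij}(k)&\triangleq\tfrac12\big[d_{ij}^2(k^+)-d_{ij}^2(k)-\|\bv_{ij}(k)\|^2\big]\\
&=\bv_{ij}^\top(k)\,\bp_{ij}(k).
\end{aligned}
\end{equation}

\begin{assumption}\label{as:target}
Every UAV has access to the target velocity $\bu_0(k)$.
\end{assumption}

\subsection{Problem Statement}

Let $\ph_{ij}$ be the estimate of $\bp_{ij}$. We must prove exponential decay of the localization errors and of the tracking error,
\[
\pt_{ij}\triangleq\ph_{ij}-\bp_{ij},\qquad
\pb\triangleq\frac1n\sum_{i\in\cV}\bp_i-\bp_0 .
\]

\section{Circular Formation Design}\label{sec:ref}

UAV $i$ is assigned the offset $\br_i(k)=\rho\,[\cos\theta_i(k),\sin\theta_i(k)]^\top$ from the target, where $\rho>0$. Put $\br_0\triangleq\mathbf{0}$ and $\br_{ij}\triangleq\br_i-\br_j$. In \cite{liu2023} the phases are generated by coupled oscillators. The analysis there is carried out under the standing hypothesis that the oscillators are in balanced equilibrium from some step $k_o$ on \cite[Section~V-A]{liu2023}. We adopt the same hypothesis.

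\begin{assumption}\label{as:ref}
For $k\ge k_o$, the $n$ phases are equally spaced modulo $2\pi$ and $\theta_i(k^+)=\theta_i(k)+T\omega$, where $0<T\omega<\pi$.
\end{assumption}

Let $R$ be the rotation by $T\omega$, and let $N\triangleq\lfloor2\pi/(T\omega)\rfloor$. Then $N\ge2$, and for $k\ge k_o$ and $(i,j)\in\cE$,
\begin{equation}\label{eq:rot}
\br_{ij}(k^+)=R\,\br_{ij}(k)\ne\mathbf{0},\qquad \sum_{i\in\cV}\br_i(k)=\mathbf{0}.
\end{equation}

\begin{remark}
The bound $T\omega<\pi$ is not an extra hypothesis. The sampling condition \cite[Eq.~(13)]{liu2023} reads
\begin{equation}\label{eq:sampling}
2\sqrt2\,T\bar U<\max g(W_{ij}^*).
\end{equation}
Here $\bar U$ is the largest of the saturation levels in \eqref{eq:ctrl}, and $g\triangleq\sigma_{\max}-(\sigma_{\max}^2-\sigma_{\min}^2)^{1/2}$. The maximum runs over the edges and the matrices $W_{ij}^*=[\Delta\br_{ij}(t),\Delta\br_{ij}(t+q)]$ with $t\ge k_o$ and $0\le q<N$. If $T\omega\ge\pi$, no such matrix has rank two, so \eqref{eq:sampling} fails. This is the only consequence of \eqref{eq:sampling} that we keep.
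\end{remark}

\section{Relative Localization and Tracking Control}\label{sec:alg}

\subsection{Relative Localization Estimator}

Fix a forgetting factor $\beta_f\in(0,1)$. Each edge starts from an arbitrary $\ph_{ij}(0)$ and a symmetric positive definite $\varGamma_{ij}(0)$. Omitting the subscript $ij$ and the argument $k$, the update \cite{nguyen2020,liu2023} is
\begin{equation}\label{eq:est}
\left\{
\begin{aligned}
\varGamma(k^+)&=\frac1{\beta_f}\Big[\varGamma-\frac{\varGamma\bv\bv^\top\varGamma}{\beta_f+\bv^\top\varGamma\bv}\Big],\\
\ph(k^+)&=\ph+\bv+\varGamma(k^+)\,\bv\,(\zeta-\bv^\top\ph).
\end{aligned}
\right.
\end{equation}
By the Sherman--Morrison formula, $\varGamma$ stays positive definite and
\begin{equation}\label{eq:info}
\varGamma^{-1}(k^+)=\beta_f\varGamma^{-1}(k)+\bv(k)\bv^\top(k).
\end{equation}

\subsection{Formation Tracking Controller}

Fix a gain $0<\beta<1/T$ and saturation levels $\bar U_i>0$, and let $\pi_U(\bu)\triangleq U\bu/\max\{U,\|\bu\|\}$. UAV $i$ applies
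\begin{equation}\label{eq:ctrl}
\left\{
\begin{aligned}
\bz_i&\triangleq\sum_{j\in\bar{\cV}}\bar a_{ij}\,(\ph_{ij}-\br_{ij}),\\
\bu_i&=\pi_{\bar U_i}(-\beta\bz_i)+\Delta\br_i/T+\bu_0 .
\end{aligned}
\right.
\end{equation}
We call $\bz_i$ the \emph{residual} of UAV $i$.

\begin{remark}
As in the analysis of \cite{liu2023}, the command \eqref{eq:ctrl} is executed without further clipping. Its size is at most $\bar U_i+\|\Delta\br_i\|/T+\|\bu_0\|$. The speed limits of \cite{liu2023} concern the feasibility of this command and do not enter the proof.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

All statements below refer to the closed loop \eqref{eq:dyn}, \eqref{eq:est}, \eqref{eq:ctrl} with $\beta_f\in(0,1)$, $T\beta\in(0,1)$, and arbitrary $\bar U_i>0$ and initial data. Define
\[
\pb_i\triangleq\bp_i-\br_i-\bp_0,\qquad
\be_i\triangleq\sum_{j\in\bar{\cV}}\bar a_{ij}\,\pt_{ij}.
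\]
Then $\pb_0=\mathbf{0}$ and $\bp_{ij}-\br_{ij}=\pb_i-\pb_j$. Under Assumptions~\ref{as:graph} and~\ref{as:target}, substitution gives
\begin{align}
\Delta\pb_i&=T\pi_{\bar U_i}(-\beta\bz_i),\label{eq:step}\\
\bz_i&=\pb_i-\sum_{j\in\cV}\bar a_{ij}\,\pb_j+\be_i,\label{eq:res}\\
\bv_{ij}&=\Delta\br_{ij}+\Delta\pb_i-\Delta\pb_j.\label{eq:v}
\end{align}
We call $\Delta\pb_i$ the \emph{correction} of UAV $i$.

\subsection{Summability of the Corrections}

The two lemmas hold for any reference, exciting or not.

\begin{lemma}\label{lem:rls}
On every edge,
\begin{equation}\label{eq:closed}
\pt_{ij}(k)=\beta_f^k\,\varGamma_{ij}(k)\,\varGamma_{ij}^{-1}(0)\,\pt_{ij}(0),
\end{equation}
and $\sum_k\|\Delta\pt_{ij}(k)\|<\infty$.
\end{lemma}

\begin{proof}
Omit the subscript. By \eqref{eq:zeta}, \eqref{eq:est} and \eqref{eq:info},
\[
\pt(k^+)=\big[\bI-\varGamma(k^+)\bv\bv^\top\big]\pt(k)
=\beta_f\varGamma(k^+)\varGamma^{-1}(k)\,\pt(k),
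\]
and iteration gives \eqref{eq:closed}. Let $P(k)\triangleq\beta_f^k\varGamma(k)$. By \eqref{eq:est}, $P(k)-P(k^+)$ is positive semidefinite, so its norm is at most its trace. The traces telescope, whence $\sum_k\|\Delta P(k)\|\le\operatorname{tr}\varGamma(0)$. The second claim now follows from \eqref{eq:closed}.
\end{proof}

\begin{lemma}\label{lem:length}
Under Assumptions~\ref{as:graph} and~\ref{as:target}, $\sum_k\|\Delta\pb_i(k)\|<\infty$ for every $i\in\cV$. In particular, $\Delta\pb_i(k)\to\mathbf{0}$.
\end{lemma}

\begin{proof}
By \eqref{eq:step}, $\Delta\pb_i=-c\,\bz_i$ for a scalar $c=c_i(k)\in(0,1)$. Thus a correction, saturated or not, shortens the residual by exactly its own length:
\[
\|\bz_i+\Delta\pb_i\|=\|\bz_i\|-\|\Delta\pb_i\|.
\]
By \eqref{eq:res}, $\bz_i(k^+)=(\bz_i+\Delta\pb_i)-\sum_{j\in\cV}\bar a_{ij}\Delta\pb_j+\Delta\be_i$, where the right side is taken at step $k$. Therefore
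\[
\|\bz_i(k^+)\|\le\|\bz_i\|-\|\Delta\pb_i\|+\sum_{j\in\cV}\bar a_{ij}\|\Delta\pb_j\|+\|\Delta\be_i\|.
\]
Summing over $0\le k<K$ gives $(\bI-A)\boldsymbol{\ell}\le\boldsymbol{b}$, where
\[
\ell_i\triangleq\sum_{k<K}\|\Delta\pb_i(k)\|,\quad
b_i\triangleq\|\bz_i(0)\|+\sum_{k\ge0}\|\Delta\be_i(k)\|.
\]
By \eqref{eq:A} it follows that $\boldsymbol{\ell}\le(\bI-A)^{-1}\boldsymbol{b}$. This bound is finite by Lemma~\ref{lem:rls} and does not depend on $K$.
\end{proof}

\subsection{Convergence of Relative Localization Error}

\begin{theorem}\label{th:loc}
Under Assumptions~\ref{as:graph}--\ref{as:ref}, for each $(i,j)\in\cE$ there are $\alpha_2\ge\alpha_1>0$ and a step $k_1\ge k_o$, which may depend on the trajectory, such that
\begin{equation}\label{eq:PE}
\alpha_1\bI\preceq\sum_{k=l}^{l+N-1}\bv_{ij}(k)\bv_{ij}^\top(k)\preceq\alpha_2\bI
\qquad(l\ge k_1).
\end{equation}
Moreover, $\|\pt_{ij}(k)\|=O(\beta_f^k)$.
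\end{theorem}

\begin{proof}
For $l\ge k_o$ consider the $2\times2$ matrices
\[
W(l)=[\Delta\br_{ij}(l),\Delta\br_{ij}(l^+)],\quad
V(l)=[\bv_{ij}(l),\bv_{ij}(l^+)].
\]
By \eqref{eq:rot}, the columns of $W(l)$ are nonzero and make the angle $T\omega\in(0,\pi)$, and $W(l^+)=RW(l)$. So $\sigma\triangleq\sigma_{\min}(W(l))$ is a positive constant. By \eqref{eq:v} and Lemma~\ref{lem:length}, $\|V(l)-W(l)\|\le\sigma/2$ from some step $k_1$ on, and then $V(l)V^\top(l)\succeq\frac14\sigma^2\bI$. This gives \eqref{eq:PE}, since $N\ge2$ and $\|\bv_{ij}\|\le4\rho+2T\bar U$. Applying \eqref{eq:info} twice,
\[
\varGamma_{ij}^{-1}(l+2)\succeq\beta_fV(l)V^\top(l)\succeq\tfrac14\beta_f\sigma^2\bI
\qquad(l\ge k_1).
\]
Hence $\varGamma_{ij}$ is bounded, and \eqref{eq:closed} gives the rate.
\end{proof}

\subsection{Convergence of Formation Tracking Error}

The next theorem contains \cite[Theorem~2]{liu2023}. Put
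\[
\lambda_*\triangleq\max\{\beta_f,\ 1-T\beta(1-\mu)\}<1 .
\]

\begin{theorem}\label{th:track}
Under Assumptions~\ref{as:graph}--\ref{as:ref}, for every $\lambda\in(\lambda_*,1)$ we have $\|\pb_i(k)\|=O(\lambda^k)$ for all $i\in\cV$, and $\|\pb(k)\|=O(\lambda^k)$. Thus the formation center converges exponentially to the target.
\end{theorem}

\begin{proof}
A saturated correction has length $T\bar U_i$. By Lemma~\ref{lem:length}, no UAV saturates from some step $k_2$ on. Let $X$ and $E$ be the $n\times2$ matrices with rows $\pb_i^\top$ and $\be_i^\top$. For $k\ge k_2$, \eqref{eq:step} and \eqref{eq:res} become
\begin{equation}\label{eq:lin}
X(k^+)=MX(k)-T\beta E(k),
\end{equation}
where $M\triangleq(1-T\beta)\bI+T\beta A$. The spectral radius of $M$ is at most $1-T\beta+T\beta\mu<\lambda$, so $\|M^t\|=O(\lambda^t)$. Also $\|E(t)\|=O(\beta_f^t)$ by Theorem~\ref{th:loc}. Since $\beta_f<\lambda$,
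\[
X(k)=M^{k-k_2}X(k_2)-T\beta\sum_{t=k_2}^{k-1}M^{k-1-t}E(t)=O(\lambda^k).
\]
Finally, $\pb=\frac1n\sum_{i\in\cV}\pb_i$ for $k\ge k_o$ by \eqref{eq:rot}.
\end{proof}

\begin{remark}
The oscillators need not reach equilibrium in finite time. Suppose only that $\br_i-\br_i^\circ=O(\nu^k)$, where $0<\nu<1$ and $\br_i^\circ$ satisfies Assumption~\ref{as:ref}. Build $W(l)$ from $\br^\circ$. Then still $V(l)-W(l)\to0$, and both proofs apply. The only change is an extra term $\frac1n\sum_i\br_i=O(\nu^k)$ in $\pb$.
\end{remark}

\section{Discussion}\label{sec:disc}

The proof of the main theorem is complete. This section compares two finer points with \cite{liu2023}.

\subsection{Onset of Excitation}

In \cite[Theorem~1]{liu2023}, inequality \eqref{eq:PE} is asserted with $k_1=k_o$ under \eqref{eq:sampling}. This is correct if the condition is imposed on the edge in question, which is how the argument there uses it.

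\begin{proposition}\label{pr:edge}
Let Assumptions~\ref{as:graph}--\ref{as:ref} hold. If the edge $(i,j)$ has a matrix $W_{ij}^*$ with $2\sqrt2\,T\bar U<g(W_{ij}^*)$, then \eqref{eq:PE} holds on this edge with $k_1=k_o$.
\end{proposition}

\begin{proof}
Let $q$ be the lag between the columns of $W_{ij}^*$, so $1\le q<N$. Define $W(l)$ and $V(l)$ as above, with $l+q$ in place of $l^+$. For $l\ge k_o$, $W(l)$ is a rotated copy of $W_{ij}^*$, and $\|V(l)-W(l)\|\le2\sqrt2\,T\bar U$ by \eqref{eq:step} and \eqref{eq:v}. Since $g\le\sigma_{\min}$, we may take $\alpha_1=\big(\sigma_{\min}(W_{ij}^*)-2\sqrt2\,T\bar U\big)^2>0$. The upper bound is unchanged.
\end{proof}

With the maximum over edges, as printed in \eqref{eq:sampling}, a delay cannot be excluded.

\begin{example}
Let $k_o=0$ and $T\omega=3\pi/4$, so that $N=2$. Let $\bar a_{ij}=1/n$ for all $j\ne i$, and let $\bar U_i=\bar U$. The largest value of $g(W_{10}^*)$ is positive and independent of $n$, so we can fix $\bar U$ such that \eqref{eq:sampling} holds for all $n$. Let UAVs $1$ and $2$ be adjacent on the circle, and take $n$ so large that $\|\Delta\br_{12}(0)\|\le4\rho\sin(\pi/n)\le T\bar U$. Start from $\ph_{ij}(0)=\br_{ij}(0)$ on all edges, except that
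\[
\ph_{10}(0)=\br_{10}(0)+n\,\Delta\br_{12}(0)/(T\beta).
\]
Then $\Delta\pb_1(0)=-\Delta\br_{12}(0)$ and $\Delta\pb_2(0)=\mathbf{0}$, so $\bv_{12}(0)=\mathbf{0}$. For this edge and $l=0$, the sum in \eqref{eq:PE} has rank at most one. Theorems~\ref{th:loc} and~\ref{th:track} nevertheless apply.
\end{example}

\subsection{Dependence on the Initial Data}

The steps $k_1$ and $k_2$ are not explicit, but no uniformity is lost. Fix the parameters, $k_o$ and the matrices $\varGamma_{ij}(0)$, and let $\pb_i(0)$ and $\pt_{ij}(0)$ range over a bounded set. Then the vector $\boldsymbol{b}$ in Lemma~\ref{lem:length} is bounded. So a single integer $B$ bounds both the number of saturated steps and the number of $l\ge k_o$ with $\|V(l)-W(l)\|>\sigma/2$ in the proof of Theorem~\ref{th:loc}.

By \eqref{eq:info}, it follows that $\varGamma_{ij}^{-1}(k)\succeq\frac14\beta_f^{B+1}\sigma^2\bI$ for $k\ge k_o+B+2$. For earlier $k$ we have $\varGamma_{ij}(k)\preceq\beta_f^{-k}\varGamma_{ij}(0)$. At a saturated step, \eqref{eq:lin} is replaced by $X(k^+)=[\bI-C(\bI-A)]X-CE$ with $C=\operatorname{diag}(c_i(k))$, and the matrix in brackets has maximum row sum norm $\|\cdot\|_\infty$ at most $1$. If $\|M^t\|_\infty\le\kappa\lambda^t$ for all $t\ge0$, every $t$-step transition matrix therefore has this norm at most $\kappa^{B+1}\lambda^{t-B}$. Hence the $O(\cdot)$ constants of both theorems are uniform on the bounded set.

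\section{Conclusion}

The enclosing theorem of \cite{liu2023} follows from the finite total length of the feedback corrections. That length is bounded by telescoping the trace of the scaled covariance and then the norms of the residuals. Under Assumptions~\ref{as:graph}--\ref{as:ref}, with $\beta_f$ and $T\beta$ in $(0,1)$, localization and tracking converge exponentially for every saturation level, with rate bounds that depend neither on that level nor on the initial data. Like the original theorem, the result requires exact measurements and a known target velocity. Noisy measurements are not covered, since the increments of the estimation error need not be summable in that case.

\end{document}
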